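# Learning control and treatment networks under hidden confounding of unrestricted rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Comparing a treated with a control group protects an average effect from the hidden variables that the groups share. We ask whether it also protects their networks. To the graph-driven potential outcome model of Peluso and Mira we add hidden covariates with an arbitrary covariance matrix, which may affect the treatment assignment through a given number of linear indices. Either group alone is then compatible with every Directed Acyclic Graph (DAG). We prove that, for generic parameters and under explicit graphical conditions, the difference of the two residual covariance matrices identifies both Markov equivalence classes and the directions of the confounding bias. The two DAGs may have different edges, coefficients and topological orders, their degrees need not be bounded, and competing DAGs need not satisfy the conditions. We deduce posterior ratio consistency for any relative growth of the group sizes, and a consistent estimator of a sparse Average Treatment Effect.

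**MSC2020 subject classifications:** Primary 62H22; secondary 62F15, 62D20.

**Keywords and phrases:** Average treatment effect, directed acyclic graphs, generic identifiability, hidden confounding.

## 1. Introduction

Molecular measurements depend on features that are seldom recorded, such as the cell composition or the handling of a sample. These features correlate variables that are unrelated in the underlying network, and some also influence who is treated. Peluso and Mira [14] model control and treated outcomes by two Gaussian DAGs with separate parameters. They prove that both Markov equivalence classes are learnt consistently when all confounders are observed, and leave hidden confounders for future work. Ghosh et al. [10] describe how a hidden confounder draws the posterior towards spurious edges.

Several remedies restrict the hidden part. Chandrasekaran et al. [5] and Frot et al. [9] require it to have low rank, as do Na et al. [13] for the difference of two undirected networks. Janzamin and Anandkumar [11] separate a Markov component from a sparse covariance matrix, and Asiaee et al. [2] seek a sparsest representation of edges and confounding together. Other remedies restrict the intervention. Rothenhäusler et al. [15] cancel arbitrary stable confounding by differencing covariance matrices, but need three environments with the same coefficients. Taeb et al. [19] allow perturbed hidden variables, if they are few or their perturbations are approximately known, again with common coefficients. Li [12] studies a common DAG under targeted covariance changes.

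These results do not cover two groups with two different networks and confounding of full rank. Differencing still cancels the shared confounding, but it leaves the two networks superimposed in one matrix. Can they be separated?

We show that they can, even when that matrix also contains a low-rank term caused by hidden imbalance. The low-rank term is itself identified, and its columns span the possible biases of the estimated Average Treatment Effect (ATE). Networks, causal effects and targets can thus be recovered without observing any confounder.

Sums of DAG covariance models are joins of varieties, as noted by Sullivant [17]. The use of tangent spaces to prove uniqueness of a decomposition comes from the tensor literature [6], and our rank computations are degenerations in the spirit of Draisma [8]. The key step deduces global uniqueness from local uniqueness with one node left out, in analogy with a theorem of Tanigawa [20] on rigid frameworks.

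Section 2 presents the model and Section 3 the results. Section 4 gives examples and counterexamples, and Section 5 concludes. Proofs are in the Supplementary Material below.

## 2. Model development

### 2.1. Potential outcomes with hidden covariates

Let $x\in\mathbb R^p$ be the observed covariates and $z\in\{0,1\}$ the treatment. We observe $y=y(z)\in\mathbb R^q$, where

$$y(k)=B_k^\top x+Vw+\xi+\epsilon(k),\qquad \epsilon(k)\sim N_q(0,\Sigma_k),\qquad k=0,1. \tag{1}$$

As in [14], $\Sigma_k=L_k^{-\top}D_kL_k^{-1}$ is Markov to a DAG $\mathcal D_k$ with arrow set $E_k$. Here $D_k=\operatorname{diag}(d_{k,i})$ is positive, and $L_k$ has unit diagonal, entries $-\lambda_{k,ij}$ for $i\to j$ in $E_k$, and zeros elsewhere.

The vectors $w\in\mathbb R^r$ and $\xi\in\mathbb R^q$ are hidden. The blocks $(x,w,z)$, $\xi$ and $(\epsilon(0),\epsilon(1))$ are independent. The vector $\xi$ is centred, with finite fourth moments and an arbitrary covariance $H\succeq0$. In each group, $(x,w)$ has finite fourth moments and a nonsingular second moment matrix. Its dependence on $z$ is otherwise unrestricted. The integer $r\ge0$ is given.

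Randomization corresponds to $r=0$. For an observational example, let a centred Gaussian vector $x^*$ of any dimension, independent of $x$, add $A^\top x^*$ to both outcomes. Let it also enter a Probit or Logit propensity score through $w=\gamma^\top x^*$. Regressing $A^\top x^*$ on $w$ gives (1) with $r=1$, however many confounders there are.

Let $\Psi_k\succ0$ be the second moment of the residual of $w$ on $x$ in group $k$. The corresponding matrix for $y$ is

$$\Gamma_k=\Sigma_k+V\Psi_kV^\top+H .$$

One such matrix is compatible with every DAG, since $\Sigma_k$ can be taken small. The part of $(\Gamma_0,\Gamma_1)$ that is free of $H$ is

$$\Delta(\theta)=\Gamma_1-\Gamma_0=\Sigma_1-\Sigma_0+N,\qquad N=V(\Psi_1-\Psi_0)V^\top. \tag{2}$$

The parameter $\theta=(L_0,D_0,L_1,D_1,V,\Psi_0,\Psi_1)$ ranges over an open Euclidean set $\Theta$. The *dimension* $m(\mathcal D_0,\mathcal D_1)$ is the maximal rank of the Jacobian of the polynomial map $\Delta$. *Generic* means outside the zero set of a nonzero polynomial.

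### 2.2. Prior structure

Given the graphs, $\theta$ has any continuous positive prior density, for instance one with independent DAG-Wishart factors [3] for $(D_k,L_k)$. Independently, $H$ has a bounded density that is continuous and positive on the closed cone $H\succeq0$, such as a multiple of $e^{-\operatorname{tr}H/2}$. We take independent $B_k\mid\theta,H\sim N_{p,q}(\underline B_k,C_k^{-1},\Gamma_k)$. The prior on pairs of DAGs is fixed and charges the true pair.

Inference is conditional on covariates and group labels. It uses the working likelihood $Y_k\sim N_{n_k,q}(X_kB_k,I,\Gamma_k)$, which need not be correct, since $w$ and $\xi$ need not be Gaussian. Integrating out $B_k$ leaves a factor proportional to

$$|\Gamma_k|^{-n_k/2}\exp\{-\tfrac{n_k}{2}\operatorname{tr}(\Gamma_k^{-1}\hat\Gamma_k)\}, \tag{3}$$

where $\hat B_k=(C_k+X_k^\top X_k)^{-1}(C_k\underline B_k+X_k^\top Y_k)$ and

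$$n_k\hat\Gamma_k=(Y_k-X_k\hat B_k)^\top(Y_k-X_k\hat B_k)+(\hat B_k-\underline B_k)^\top C_k(\hat B_k-\underline B_k).$$

With $r=0$, $H$ fixed at zero and DAG-Wishart factors, this is the Normal-DAG-Wishart model of [14].

## 3. Theoretical properties: Identification, network discovery and causal effects

We first state the conditions on the true graphs. We then separate the three terms of (2), and draw the consequences for the posterior and for the ATE.

Let $\mathcal U$ be the undirected multigraph with one edge for each arrow of $E_0\cup E_1$, so that an arrow and its reverse form a cycle of length two. An arrow $i\to c$ is *free*, and $c$ is a *free child* of $i$, if its edge lies on no cycle of $\mathcal U$ of length at most six. Let $b$ be the largest number of nodes in a ball of radius three in $\mathcal U$. A childless node is a *sink*, and any other node is a *regulator*.

**Definition 3.1** (Admissible pair)**.** The pair $(\mathcal D_0,\mathcal D_1)$ is admissible if:

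- **(A1)** the DAGs have the same sinks $\mathcal S$ and regulators $\mathcal R$, and each induces a connected skeleton on $\mathcal R$;
- **(A2)** in each DAG, every regulator has at least four free children;
- **(A3)** $|\mathcal R|\ge2r+2$ and $q>r(2b+1)$;
- **(A4)** in each DAG, every arrow into a sink with two or more parents is directed in the essential graph.

For $r=0$, (A3) only asks for two regulators. Condition (A2) concerns four arrows per regulator, and the others may lie on any number of short cycles. Let $\mathcal G$ be the space of diagonal matrices supported on $\mathcal S$.

**Proposition 1** (Separation of the two networks)**.** *Let $(\mathcal D_0,\mathcal D_1)$ be admissible. Its dimension is*

$$m=2q-|\mathcal S|+|E_0|+|E_1|+qr-r(r-1)/2. \tag{4}$$

*For generic $\theta$ the following holds. If $(\mathcal D_0',\mathcal D_1')$ is any pair of DAGs of dimension at most $m$, and $\theta'$ is any of its parameters with $\Delta'(\theta')=\Delta(\theta)$, then for some $G\in\mathcal G$,*

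$$\mathcal D_k'\in[\mathcal D_k],\qquad \Sigma_k'=\Sigma_k+G\quad(k=0,1),\qquad N'=N,$$

*where $[\mathcal D]$ is the Markov equivalence class of $\mathcal D$.*

*Proof.* See Sections S.1–S.3. □

Only the noise variances of the sinks remain ambiguous, and this is unavoidable because a common shift in them cancels in (2). For an arbitrary pair, (4) is an upper bound on the dimension, with $\mathcal S$ the set of common sinks. Hence the true classes are found by minimizing the number of arrows minus the number of common sinks among all pairs that reproduce $\Delta$.

Pairs of larger dimension may also fit, but the posterior discards them. From now on a superscript $0$ marks true values, and group $k$ consists of $n_k$ independent draws of $(x,y)$ given $z=k$.

**Proposition 2** (Posterior ratio consistency with hidden confounders)**.** *Let $(\mathcal D_0^0,\mathcal D_1^0)$ be admissible. For Lebesgue almost every $\theta^0$ and every $H^0\succeq0$, as $n_0,n_1\to\infty$ at arbitrary rates,*

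$$\max_{(\mathcal D_0,\mathcal D_1)\notin[\mathcal D_0^0]\times[\mathcal D_1^0]}\frac{p(\mathcal D_0,\mathcal D_1\mid Y,X)}{p(\mathcal D_0^0,\mathcal D_1^0\mid Y,X)}\xrightarrow{p}0 .$$

*Moreover, a posterior draw $\tilde N$ of $N$ converges in probability to $N^0$.*

*Proof.* See Section S.4. □

The maximum includes inadmissible pairs. The exceptional set does not depend on $H^0$, so the confounding may be much stronger than the networks, or may itself have the covariance of a sparse DAG model.

We turn to $ATE=(B_1-B_0)^\top\mathbb Ex$, whose nonzero entries mark the targets. The estimator of [14] is $\widehat{ATE}=(\hat B_1-\hat B_0)^\top\bar x$. It is now inconsistent in general, but its limiting bias lies in the column space $\operatorname{col}N^0$.

**Proposition 3** (Recovery of the causal effects)**.** *In the setting of Proposition 2, suppose that $\bar x\xrightarrow{p}\mathbb Ex$ and that there are at most $\kappa=\lfloor(q-r)/2\rfloor$ targets. Let $\tilde v$ minimize, over $v\in\operatorname{col}\tilde N$, the $(\kappa+1)$-th largest absolute entry of $\widehat{ATE}-v$. Then $\widehat{ATE}-\tilde v\xrightarrow{p}ATE^0$.*

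*Proof.* See Section S.5. □

Removing a low-dimensional bias from a sparse effect by robust regression is the device of Wang et al. [21]. They obtain the bias directions by factor analysis with independent noise. Here the directions are identified although the remaining covariance is unrestricted.

## 4. Examples

### 4.1. Admissible networks

Take any two connected DAGs on a common set of at least two nodes, and give every node four leaf children in both. The pair is admissible for $r=0$, whether the regulators form trees, complete graphs or anything in between. Leaves are not needed, as the following version of the Bernoulli graph priors of [14] shows.

**Proposition 4** (Random networks)**.** *Let $|\mathcal R|/q$ converge to a limit in $(0,1)$, and for each group fix an ordering that begins with $\mathcal R$. Let $\mathcal D_k$ contain each forward arrow with tail in $\mathcal R$ independently with probability $\eta_k$. The DAGs may be independent, or $\mathcal D_1$ may be an independent thinning of $\mathcal D_0$. If $q\eta_k/\log q\to\infty$, $q\eta_k=q^{o(1)}$ and $r\le q^{1-\varepsilon}$ for some $\varepsilon>0$, the pair is admissible with probability tending to one as $q\to\infty$.*

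*Proof.* See Section S.5. □

### 4.2. Failures of identification

Admissibility is only a sufficient condition, but some restrictions of its kind are needed, already for $r=0$.

*One regulator.* If both DAGs are the same outward star, then $\Delta=a_1a_1^\top-a_0a_0^\top+G$ with $G\in\mathcal G$. A hyperbolic rotation of $(a_0,a_1)$ changes the coefficients and preserves $\Delta$.

*Different sinks.* Let $h$ be a sink of $\mathcal D_1$ with several children in $\mathcal D_0$. Suppose one of them, $s$, is a common sink with no other parent in $\mathcal D_0$. If $d_{1,s}>d_{0,s}$, subtract $d_{0,s}$ from entry $(s,s)$ of both $\Sigma_k$ and add a positive constant to entry $(h,h)$. This preserves $\Delta$ and exchanges the roles of $h$ and $s$ in $\mathcal D_0$.

*A reversible arrow into a sink.* In $\mathcal D_0$, let $j$ have the single parent $i$, and let a common sink $s$ have parents $i,j$. On an open set of parameters, a common shift of $d_{0,s}$ and $d_{1,s}$ makes $i$ and $j$ independent given $s$. The triangle can then be replaced by $i\to s\to j$.

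## 5. Conclusions and further developments

Two groups suffice to remove hidden confounding of unrestricted rank from the learning of two different networks. A hidden imbalance of low dimension can be identified at the same time, and used to correct the ATE.

The results have several limitations. The hidden covariates act additively, like the observed ones in [14], with the same loadings in both groups. This differs from confounding that propagates through each group's structural equations. Genericity holds almost surely under the priors of Section 2.2, but our results do not cover treatments that leave some mechanisms exactly unchanged. In the extreme case $\Sigma_0=\Sigma_1$, the networks cancel in (2). Finally, $r$ is given, $q$ is fixed in the consistency results, and the marginal likelihood no longer factorizes over nodes. Selecting $r$ and sampling the posterior efficiently remain open.

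## Supplementary Material

### S.1. Preliminaries

Throughout S.1–S.3 the pair is admissible. Write $a\odot a'=aa'^\top+a'a^\top$, and let $e_h$ be a coordinate vector. Let $T_k$ be the space of derivatives $\dot\Sigma_k$ with respect to $(L_k,D_k)$. It has dimension $q+|E_k|$, because these parameters are smooth functions of $\Sigma_k$. It contains $\Sigma_k$, and also:

- $e_h\odot\Sigma_ke_h$ for every node $h$, obtained by rescaling coordinate $h$;
- $e_se_s^\top$ and $e_s\odot\Sigma_ke_i$ for a sink $s$ and a parent $i$, obtained by varying $d_{k,s}$ and $\lambda_{k,is}$.

In particular $\mathcal G\subseteq T_0\cap T_1$. Put $T_2=\{VW^\top+WV^\top:W\in\mathbb R^{q\times r}\}$. For generic $\theta$, the image of the differential of $\Delta$ is $T=T_0+T_1+T_2$.

**Lemma 1.** *Let $V,W$ have $r$ columns and at least $r(2b+1)$ rows, and let all $r\times r$ minors of $V$ be nonzero. Let $\sigma=\pm1$. If each row of $Z=VW^\top+\sigma WV^\top$ has at most $b$ nonzero entries, then $W=VA$ with $A^\top=-\sigma A$.*

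*Proof.* At most $2r$ rows span the row space of $Z$, so at most $2rb$ columns are nonzero. Take a set $I$ of $r$ zero columns. From $VW_I^\top+\sigma WV_I^\top=0$ we get $W=VA$, and then $V(A^\top+\sigma A)V_I^\top=0$. □

A *trek* between $u$ and $v$ is a pair of directed paths from a common top node to $u$ and to $v$. Its length is its number of arrows. By the trek rule [18], $(\Sigma_k)_{uv}$ is the sum over treks of $d_{k,\mathrm{top}}$ times the product of the coefficients $\lambda_k$ along both paths.

We use the following degeneration, with $t\downarrow0$:

$$d_{0,i}=t^{-16},\quad\lambda_{0,ij}=t^{110},\quad d_{1,i}=1,\quad\lambda_{1,ij}=t^{100},\quad (V,W)=t^{175}(V^*,W^*). \tag{5}$$

Here $V^*$ is fixed, with nonzero $r\times r$ minors. Terms in $V,W$ have order $350$ in $t$, and treks have these orders:

| Length | 0 | 1 | 2 | 3 | ≥ 4 |
|---|---|---|---|---|---|
| in $\mathcal D_0$ | −16 | 94 | 204 | 314 | ≥ 424 |
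| in $\mathcal D_1$ | 0 | 100 | 200 | 300 | ≥ 400 |

For five kinds of entries, the contribution of lowest order is as follows.

- **(P0)** For a diagonal entry, it is the trivial trek of $\mathcal D_0$.
- **(P1)** For two nodes adjacent in $\mathcal D_0$, it is their arrow in $\mathcal D_0$.
- **(P2)** In $\mathcal D_1$, let $c$ be a free child of $i$ and $u\ne c$ a neighbour of $i$. For $(c,u)$, it is the trek $c,i,u$ of $\mathcal D_1$.
- **(P3)** In $\mathcal D_1$, let $i,j$ be adjacent regulators with respective free children $g\ne j$ and $c\ne i$. For $(g,c)$, it is the trek $g,i,j,c$ of $\mathcal D_1$.
- **(P4)** For nodes at distance at least four in $\mathcal U$, it is the term in $V,W$.

To check (P2) and (P3), take any walk between the same endpoints that is no longer than the stated one. It must use the stated free edges, since otherwise one of them would lie on a cycle of length at most six. It therefore visits the same nodes, and the table decides between the two DAGs.

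Each of the next two proofs concerns a homogeneous linear system with coefficients polynomial in $\theta$ and a space of evident solutions. To show that generically there are no others, it suffices to find one parameter at which the solution space has no larger dimension. We divide selected equations by their lowest power of $t$ and let $t\to0$. Since rank cannot increase in the limit, it is enough to bound the dimension of the solutions of the limiting equations.

### S.2. Two lemmas on the tangent space

Let $F_{k,h}$ be the span of $\Sigma_ke_h$ if $h\in\mathcal R$, and the span of $\{\Sigma_ke_i: i\to h\text{ in }\mathcal D_k\}$ if $h\in\mathcal S$.

**Lemma 2** (Leaving out one node)**.** *For generic $\theta$ and every node $h$, suppose that $Z_l\in T_l$ for $l=0,1,2$, and that $Z_0+Z_1+Z_2$ vanishes outside row and column $h$. Then $Z_k\in e_h\odot F_{k,h}+\mathcal G$ for $k=0,1$, and $Z_2\in e_h\odot\operatorname{col}V$.*

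*Proof.* The unknowns are $\dot d_k,\dot\lambda_k$ and $W$, with one equation for each entry $(u,v)$ such that $u,v\ne h$. The evident solutions are spanned by:

- opposite changes of $d_{0,s}$ and $d_{1,s}$, for sinks $s\ne h$;
- if $h\in\mathcal R$, the rescaling of $h$ in either network;
- if $h\in\mathcal S$, arbitrary changes of $d_{k,h}$ and $\lambda_{k,ih}$;
- matrices $W$ that equal $VA$ outside row $h$, with $A$ skew-symmetric.

They all satisfy the conclusion, so we show that there are no others.

In each network, use the unknowns $\delta_i=\dot d_i/d_i$ and, for $i\to j$, $\zeta_{ij}=\zeta_{ji}=\delta_i+\dot\lambda_{ij}/\lambda_{ij}$. The logarithmic derivative of a trek along a nontrivial simple path is the sum of $\zeta$ over its edges minus the sum of $\delta$ over its interior nodes. Put $\tau_{iu}=\zeta_{iu}-\delta_i/2$. Leading treks $c,i,u$ and $g,i,j,c$ then give the limiting equations

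$$\tau_{ic}+\tau_{iu}=0, \tag{6}$$

$$\tau_{ig}+\tau_{jc}+\tau_{ji}-\delta_i/2=0. \tag{7}$$

By (P4) and Lemma 1, applied to the $q-1$ nodes other than $h$, the matrix $W^*$ has the evident form.

*Case $h\in\mathcal S$.* In network 0, (P0) and (P1) leave only $\delta_h$ and the $\zeta_{ih}$ undetermined. In network 1, every regulator $i$ has three free children other than $h$. Equation (6) for their three pairs makes their $\tau_{ic}$ vanish, and then

$$\tau_{iu}=0\quad\text{for all neighbours }u\ne h\text{ of every }i\in\mathcal R\setminus\{h\}. \tag{8}$$

Every regulator $i$ is adjacent to another one, so (7) gives $\delta_i=0$. Only the $\delta_s$ with $s\in\mathcal S$ and the $\zeta_{ih}$ remain. The total dimension is that of the evident solutions.

*Case $h\in\mathcal R$.* Fix a regulator $\rho$ adjacent to $h$ in $\mathcal D_1$. By (A2) we can choose, in this order, free children of $h$:

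- $c_1\neq\rho$ in $\mathcal D_0$;
- distinct $c_4,c_5\notin\{\rho,c_1\}$ in $\mathcal D_1$;
- distinct $c_2,c_3\notin\{c_1,c_4\}$ in $\mathcal D_0$.

Modify (5) on the arrows of $\mathcal D_0$ incident to $h$. The arrow to $c_1$ gets exponent $105$, the arrow to $c_4$ (if present) keeps $110$, and all others get $107$.

A trek of length $l$ in $\mathcal D_0$ now has order at least $105l-16$, and at least $306$ if it is a simple path of length three. So, for entries avoiding $h$, statements (P0), (P1), (P3), (P4), and (P2) with $i\ne h$, remain true. For paths of length two through $h$, the walk argument of S.1 leaves only a comparison with the order $200$ in $\mathcal D_1$:

- For $(c_1,u)$, with $u$ another neighbour of $h$ in $\mathcal D_0$, and for $(c_2,c_3)$, the trek in $\mathcal D_0$ has order at most $199$ and leads.
- For $(c_4,u)$, with $u\neq c_1$ another neighbour of $h$ in $\mathcal D_1$, any trek in $\mathcal D_0$ has order at least $201$, so the trek in $\mathcal D_1$ leads.

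In network 0, (P0) and (P1) eliminate all unknowns away from $h$. Equation (6) on the first list gives $\tau_{hu}=0$ for all neighbours $u$. Only $\delta_h$ remains free.

In network 1, (8) holds as before. Equation (7) with $(i,j)=(\rho,h)$ shows that $\tau_{hc}$ takes one value on all free children $c\ne\rho$. The entry $(c_4,c_5)$ makes this value zero, and the second list gives $\tau_{hu}=0$ for $u\ne c_1$. If $c_1$ is a neighbour of $h$ in $\mathcal D_1$, it is a free child there, since a free arrow cannot be reversed. As $c_1\ne\rho$, also $\tau_{hc_1}=0$. Now (7) gives $\delta_i=0$ for every regulator $i\ne h$. Only $\delta_h$ and the $\delta_s$ with $s\in\mathcal S$ remain free.

The two networks thus contribute at most $|\mathcal S|+2$ dimensions, as do the evident solutions. □

Every entry avoids some node $h$, so Lemma 2 implies

$$Z_l\in T_l,\quad Z_0+Z_1+Z_2=0\quad\Longrightarrow\quad Z_0,Z_1\in\mathcal G,\quad Z_2=0. \tag{9}$$

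Since $\dim T_2=qr-r(r-1)/2$, this proves (4).

**Lemma 3** (Possible summands)**.** *For generic $\theta$, let $Z$ be symmetric with $e_h\odot Ze_h\in T$ for all $h$. Then*

$$Z=\alpha\Sigma_0+\beta\Sigma_1+VMV^\top+G \tag{10}$$

*for unique scalars $\alpha,\beta$, symmetric $M$ and $G\in\mathcal G$.*

*Proof.* Uniqueness follows from (9). By Lemma 2, $Ze_h\in F_{0,h}+F_{1,h}+\operatorname{col}V$, up to a multiple of $e_h$ when $h$ is a sink. Hence $Z=Q_0+Q_1+VW^\top+G$ with $G\in\mathcal G$, where

$$Q_ke_h=a_{k,h}\Sigma_ke_h\quad(h\in\mathcal R),\qquad Q_ke_s=\sum_{i\to s}a_{k,is}\lambda_{k,is}\Sigma_ke_i\quad(s\in\mathcal S).$$

Label an end of a nontrivial trek by $a_{k,h}$ if it is a regulator $h$, and by $a_{k,is}$ if it is a sink $s$ reached from $i$. For $u\ne v$, the entry $(Q_k-Q_k^\top)_{uv}$ is the trek sum in which each trek is multiplied by the difference of its end labels.

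Symmetry of $Z$ is therefore a linear system in the labels and $W$. Its evident solutions have constant labels in each network and $W=VM$ with $M$ symmetric. They give (10), since with constant label $a_k$ we have $Q_k-a_k\Sigma_k\in\mathcal G$.

Apply (5). By (P1) and (A1), all labels of network 0 agree. In network 1, (P2) shows that the labels at the far ends of all edges at a regulator $i$ have a common value. By (P3) these values agree for adjacent regulators. By (A1), all labels of network 1 then agree. Finally, (P4) and Lemma 1 give $W^*=V^*M$ with $M$ symmetric. □

### S.3. Proof of Proposition 1

*Step 1: reduction to Lemma 3.* Let $J$ be the real Zariski closure of $\Delta(\Theta)$. It is irreducible of dimension $m$, its proper algebraic subsets have smaller dimension, and outside one such subset it is a smooth $m$-dimensional manifold [4, Sections 2.8 and 3.3]. Define $J'$ likewise for each competing pair.

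Let $\Theta^*$ be the complement of a proper algebraic set, chosen so that on $\Theta^*$:

- Lemmas 2 and 3 hold, and $\Delta(\theta)$ is a nonsingular point of $J$;
- $\Delta(\theta)\notin J'$ for each of the finitely many competitors with $J\not\subseteq J'$;
- all $r\times r$ minors of $V$ are nonzero, and $\Psi_1-\Psi_0$ is invertible;
- $\Sigma_k$ is faithful to $\mathcal D_k$, which is a generic property [16];
- $((\Sigma_0)_{\mathcal R})^{-1}(\Sigma_1)_{\mathcal R}$ has distinct eigenvalues, which is generic since it can hold for diagonal matrices.

Take $\theta\in\Theta^*$ and $\theta'$ as in the statement. Then $J\subseteq J'$, and the bound on the dimension gives $J=J'$. The map $\Delta$ is a submersion onto $J$ at $\theta$. So there are a ball $\mathcal O$ around $\theta'$ and a smooth map $\varphi:\mathcal O\to\Theta^*$ with $\varphi(\theta')=\theta$ and $\Delta\circ\varphi=\Delta'$. We regard all matrices, primed or not, as functions on $\mathcal O$, where

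$$\Sigma_1'-\Sigma_0'+N'=\Sigma_1-\Sigma_0+N. \tag{11}$$

Coordinate $h$ can be rescaled in any one of $\Sigma_0',\Sigma_1',N'$ while the other two stay fixed. Differentiating (11) shows that each of the three satisfies the hypothesis of Lemma 3. Each thus has the form (10), with coefficients that are smooth by uniqueness.

*Step 2: the low-rank term.* Suppose $r\ge1$ and write $N'$ as in (10). The matrix $(\alpha\Sigma_0+\beta\Sigma_1)_{\mathcal R}$ has rank at most $2r\le|\mathcal R|-2$. The distinct eigenvalues force $\alpha=\beta=0$.

On a dense open set $\mathcal O^*\subseteq\mathcal O$, all $r\times r$ minors of $N'$ are nonzero. Given a sink $s$, take disjoint sets $I,I'$ of $r$ other nodes. The minors of $N'$ and $N'-G$ with rows $I\cup\{s\}$ and columns $I'\cup\{s\}$ both vanish, and they differ by $\pm G_{ss}\det N'_{I,I'}$. Hence $G=0$ and $\operatorname{col}V'=\operatorname{col}V$ on $\mathcal O^*$.

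Write $\Sigma_k'=\alpha_k\Sigma_0+\beta_k\Sigma_1+P_k+G_k$ with $P_k=VM_kV^\top$. Move only $V'$, within a small ball of $\mathcal O^*$. The left side is constant, and the derivatives of the four terms lie in $T_0,T_1,T_2,\mathcal G$. By (9), $P_k$ is constant. Its columns lie in $\operatorname{col}V'$ for an open set of matrices $V'$, and $r<q$, so $P_k=0$.

By continuity, $P_k=0$ and $N'=VMV^\top$ on all of $\mathcal O$. Both statements are trivial if $r=0$. Uniqueness of (10), applied to (11), gives

$$N'=N,\qquad G_0=G_1=:G,\qquad\alpha_1=\alpha_0-1,\qquad\beta_1=\beta_0+1 .$$

*Step 3: the networks do not mix.* Suppose $\alpha_0\beta_0\ne0$ at a point of $\mathcal O$. Differentiate there in the direction that rescales a node $h\in\mathcal R$ in $\Sigma_1'$ only. Since $\dot\Sigma_0'=0$, (9) gives $\dot\Sigma_k\in\mathbb R\Sigma_k+\mathcal G$ for both $k$. Thus

$$e_h\odot\Sigma_1'e_h=\dot\Sigma_1'=a\Sigma_0+a'\Sigma_1+G',\qquad G'\in\mathcal G.$$

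By Lemma 2, $a\Sigma_0$ and $a'\Sigma_1$ have zero diagonal entry at any other regulator, so $a=a'=0$. Then $(\Sigma_1')_{hh}=0$, which is impossible.

Hence $\alpha_0\beta_0=0$, and symmetrically $\alpha_1\beta_1=0$. So $(\alpha_0,\beta_0)$ is $(1,0)$ or $(0,-1)$. The latter gives $\Sigma_0'$ negative diagonal entries on $\mathcal R$. Therefore $\Sigma_k'=\Sigma_k+G$ throughout $\mathcal O$.

*Step 4: the graphs.* The matrix $\Sigma_k'=L_k^{-\top}(D_k+G)L_k^{-1}$ is Markov to $\mathcal D_k$ on $\mathcal O$, and it is faithful to $\mathcal D_k'$ at some point of $\mathcal O$. So every conditional independence of $\mathcal D_k$ holds in $\mathcal D_k'$. By Chickering [7, Theorem 4], $\mathcal D_k'$ can then be transformed into $\mathcal D_k$, through DAGs, by arrow additions and by reversals that preserve the equivalence class.

Suppose there is an addition. Let $i\to j$ be the last one, producing $\mathcal D''\in[\mathcal D_k]$, and let $K$ be the set of the other parents of $j$ in $\mathcal D''$. Then $i$ and $j$ are independent given $K$ under $\Sigma_k'$. That is, its minor with rows $\{i\}\cup K$ and columns $\{j\}\cup K$ vanishes.

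The set $K$ contains no $s\in\mathcal S$. Otherwise the arrow $j\to s$ of $\mathcal D_k$ is reversed in $\mathcal D''$, so by (A4) $j$ is the only neighbour of $s$. Then $s\to j\leftarrow i$ is a v-structure of $\mathcal D''$ but not of $\mathcal D_k$, contradicting equivalence.

The minor thus does not involve $G$, and it vanishes for $\Sigma_k$ too. As $i,j$ are adjacent in $\mathcal D_k$, this contradicts faithfulness. There is no addition, and $\mathcal D_k'\in[\mathcal D_k]$. □

### S.4. Proof of Proposition 2

*The exceptional set.* Let $\Theta^*$, $J$ and $m$ refer to the true pair. Fix a pair outside its class, and let $\mu'$ be the prior law of $\Delta'$ under that pair. Then $\mu'(\Delta(\Theta^*))=0$. For dimension at most $m$ this follows from Proposition 1. For larger dimension, $\Delta'^{-1}(J)$ is a proper algebraic set.

A finite Borel measure that vanishes on a Borel set has $m$-dimensional density zero at $\mathcal H^m$-almost every point of that set, where $\mathcal H^m$ is Hausdorff measure [1, Theorem 2.56]. Since $\Delta$ is a submersion onto $J$ on $\Theta^*$, preimages of $\mathcal H^m$-null sets are Lebesgue null. So for almost every $\theta^0\in\Theta^*$ and all such pairs,

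$$\mu'\{\|\Delta'-\Delta^0\|\le\rho\}=o(\rho^m)\qquad(\rho\to0). \tag{12}$$

Fix such a $\theta^0$. The roles of the groups are symmetric, so we may assume $n_0\ge n_1$. By the moment assumptions, $\hat\Gamma_k=\Gamma_k^0+O_p(n_k^{-1/2})$. Let $\ell_k$ be (3) divided by its value at $\hat\Gamma_k$. Let $\mathcal I'$ and $\mathcal I^0$ be the prior integrals of $\ell_0\ell_1$ for the competing and the true pair. Put $\nu=q(q+1)/2$ and $\psi(A)=\min(1,\|A\|^2)$. The constant $c>0$ may change from line to line.

*Upper bound.* Apply $1/x+\log x-1\ge c\min(1,(x-1)^2)$ to the eigenvalues of $\hat\Gamma_k^{-1}\Gamma_k$. Together with $\psi(A+B)\le2\psi(A)+2\psi(B)$, this gives $\ell_k\le O_p(1)e^{-cn_k\psi(\Gamma_k-\Gamma_k^0)}$, uniformly in $\Gamma_k$. Since $n_0\ge n_1$,

$$\ell_0\ell_1\le O_p(1)\exp\{-cn_0\psi(\Gamma_0-\Gamma_0^0)-cn_1\psi(\Delta'-\Delta^0)\}.$$

For fixed $\theta'$, $\Gamma_0$ is a translate of $H$, which has a bounded density. Integrating over $H$ gives

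$$\mathcal I'\le O_p(n_0^{-\nu/2})\int e^{-cn_1\psi(\Delta'-\Delta^0)}\,d\mu'. \tag{13}$$

The integral is at most

$$e^{-cn_1}+\sum_{j\ge0}e^{-cj^2}\mu'\{\|\Delta'-\Delta^0\|\le(j+1)n_1^{-1/2}\},$$

which is $o(n_1^{-m/2})$ by (12) and dominated convergence.

*Lower bound.* Some care is needed because $H^0$ may be singular. Put $A(\theta)=\Sigma_0+V\Psi_0V^\top$. Obtain $\theta^1\in\Theta^*$ from $\theta^0$ by subtracting a small $\eta>0$ from all sink variances and $\eta I$ from both $\Psi_k$. Near $\theta^1$, the fibre $\{\Delta=\Delta^0\}$ is a manifold of codimension $m$. Let $F$ be a small compact neighbourhood of $\theta^1$ in it.

By Proposition 1, on $F$ we have $A(\theta^0)-A(\theta)=G+V^0MV^{0\top}$, with $G\in\mathcal G$ and with $G_{\mathcal S}$ and $M$ close to $\eta I$. This difference is therefore positive semidefinite.

Multiply $D_0$ by $1-n_1^{-1/2}$ at every point of $F$, and let $F_n$ be the $\varepsilon n_1^{-1/2}$-neighbourhood of the resulting set, for small $\varepsilon$. Its prior mass is at least $cn_1^{-m/2}$. On $F_n$ we have $\Delta-\Delta^0=O(n_1^{-1/2})$ and $A(\theta^0)-A(\theta)\succeq2\varepsilon n_1^{-1/2}I$.

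For $\theta\in F_n$, every $H$ within $\varepsilon n_0^{-1/2}$ of $H^0+A(\theta^0)-A(\theta)$ is thus positive definite. These $H$ have prior mass at least $cn_0^{-\nu/2}$. They give $\Gamma_k-\Gamma_k^0=O(n_k^{-1/2})$ for both $k$, so $-\log(\ell_0\ell_1)=O_p(1)$ uniformly, by Taylor expansion at $\hat\Gamma_k$. Hence

$$\mathcal I^0\ge e^{-O_p(1)}\,n_0^{-\nu/2}n_1^{-m/2}. \tag{14}$$

So $\mathcal I'/\mathcal I^0\xrightarrow{p}0$, and there are finitely many pairs.

*Concentration of $N$.* For a pair in the true class, restrict (13) to $\|\Delta'-\Delta^0\|>\varepsilon$ and compare with (14). This set has vanishing posterior mass for every $\varepsilon>0$. Such a pair has $\Delta'\in J$, and any point of $J$ close to $\Delta^0$ equals $\Delta(\theta)$ for some $\theta\in\Theta^*$ close to $\theta^0$. Proposition 1 gives $N'=N(\theta)$, which is close to $N^0$. □

### S.5. Proofs of Propositions 3 and 4

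*Proposition 3.* Let $\Pi_k$ be the coefficient matrix of the population regression of $w$ on $x$ in group $k$. Then $\hat B_k\xrightarrow{p}B_k^0+\Pi_kV^{0\top}$. Hence $\widehat{ATE}\xrightarrow{p}ATE^0+V^0a$, with $a=(\Pi_1-\Pi_0)^\top\mathbb Ex$.

By Proposition 2, $\operatorname{col}\tilde N$ has a basis $\tilde V\xrightarrow{p}V^0$. Write $\tilde v=\tilde V\tilde a$. The criterion is $o_p(1)$ at $\tilde Va$, so at least $q-\kappa$ entries of $\widehat{ATE}-\tilde v$ are $o_p(1)$. At least $q-2\kappa\ge r$ of them are not targets, and on these $\tilde V(\tilde a-a)$ is $o_p(1)$. All $r\times r$ minors of $V^0$ are nonzero, so $\tilde a\xrightarrow{p}a$. □

*Proposition 4.* All the following statements hold with probability tending to one. By Chernoff bounds, in each DAG every node of $\mathcal R$ has at least six children, every other node has at least three parents, and all degrees are $q^{o(1)}$. Both skeletons on $\mathcal R$ are above the Erdős–Rényi connectivity threshold. This gives (A1), and also (A3) since $b=q^{o(1)}$.

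Any given $l$ arrows lie in $E_0\cup E_1$ with probability at most $(\eta_0+\eta_1)^l$. So the expected number of subgraphs of $\mathcal U$ with at most eleven nodes and more edges than nodes is at most $q^{-1+o(1)}$. Hence each node lies on at most one cycle of length at most six.

At most two arrows at a node then fail to be free, which gives (A2). Each parent of a sink is adjacent to at most one other parent of that sink. So every arrow into a sink belongs to a v-structure, which gives (A4). □
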